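# Horizon-Free Iteration Bounds for Linear-Quadratic Policy Iteration with State- and Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—** This paper bounds the number of policy iterations needed in continuous-time linear-quadratic control with additive and multiplicative noise. The bounds involve only the state dimension $n$, the relative accuracy $\epsilon$, and a factor $\kappa$ by which the initial cost matrix exceeds the optimal one, assumed positive definite. For stationary problems with arbitrary multiplicative noise, $O(n^2\log\kappa+\log\log(1/\epsilon))$ iterations suffice. The same bound holds on any finite horizon, for time-varying systems whose noise perturbs the gains of separately weighted input channels. For arbitrary noise on a finite horizon, the iteration contracts at a rate determined by $n$ and $\kappa$, although this bound is exponential in $n$. Adding a fading state weight then restores a polynomial count, $O(n^3\log(2\kappa)+\log\log(1/\epsilon))$. In the first two settings, relative policy errors of order $n^{-2}$ are tolerated from every admissible initial policy.

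***Index Terms*—** Approximate dynamic programming, control-dependent noise, iteration complexity, policy iteration, Riccati equation.

## I. Introduction

Policy iteration alternates between evaluating a feedback law and improving it. It underlies much of approximate/adaptive dynamic programming (ADP), because the improvement step does not use the drift matrix. In an on-policy learning scheme, each iteration requires a new controller and a new experiment, so the number of iterations is a basic cost of learning.

For linear-quadratic problems the iteration is due to Kleinman [2], who extended it to control-dependent noise in [3]. Jiang and Jiang [1] used that extension as the basis of an ADP scheme. They obtained the number of iterations and the admissible error from compactness arguments, and they proposed the finite-horizon problem for further study.

Monotone and locally quadratic convergence are known for general multiplicative noise [4], as is robustness to small errors [5]. Global linear rates for policy iteration and related gradient methods appear in [6]–[8], and explicit error bounds for the noise-free regulator in [9]. Finite-horizon problems are treated in [10] and [11]. The constants in these results depend on the system and cost data and, where there is one, on the horizon. For finite-horizon Markov decision processes, the bound in [12] is one iteration per stage.

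We show that in the linear-quadratic case all of this dependence can be reduced to two numbers. One is the state dimension $n$. The other is a factor $\kappa$ with $P_0\le\kappa P^*$, where $P_0$ and $P^*>0$ are the initial and optimal cost matrices. Given $n$ and $\kappa$, the horizon, stability margin, time scales, noise intensities and speed of time variation play no role. Relative accuracy $\epsilon$ is reached after $\lceil\log_2\log_2(1/\epsilon)\rceil$ final steps, preceded by at most the following numbers of steps.

| Problem | Multiplicative noise | Method | Steps |
|---|---|---|---|
| Stationary | arbitrary | policy iteration | $\lceil28n^2\log\kappa\rceil$ |
| Finite horizon | in the input channels (Assumption 1) | policy iteration | $\lceil28n^2\log\kappa\rceil$ |
| Finite horizon | arbitrary | policy iteration | $\lceil(2e\kappa)^{2n}\log(14n^2\kappa)\rceil$ |
| Finite horizon | arbitrary | policy iteration with a fading weight | $\lceil84n^3\log(10\kappa)\rceil+1$ |

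To our knowledge, these are the first bounds of this kind. They count policy evaluations, and do not bound the amount of data needed for one evaluation.

Several earlier ideas enter the proofs. The two-phase recursion and the continuation scheme follow the pattern of the self-concordant analysis of Newton's method [13]. Lemma 3 is a relative of the twice-the-sum bound on Hankel singular values [14], which has time-varying [15] and stochastic [16] versions. Its proof uses the product rule behind Lindblad's dissipation function [17]. Without noise, Lemma 5 is a case of the known contraction of Riccati flows; see [18], and see [19] for its general failure under multiplicative noise.

Section II states the two control problems. Section III proves the bounds. Section IV gives an example that needs $n\log_2\kappa-2$ iterations, and Section V concludes.

Inequalities between symmetric matrices are in the semidefinite order and hold at every time. We write $|z|_X^2=z^TXz$, use $\mathcal E$ for expectation, and set $L_\epsilon=\lceil\log_2\log_2(1/\epsilon)\rceil$ for $0<\epsilon<1/2$.

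## II. Problem Formulation and Preliminaries

Consider the system

$$dx=(Ax+Bu)\,dt+\sum_{j=1}^q(C_jx+F_ju)\,dv_j+D\,dw, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and $v_1,\dots,v_q,w$ are independent standard Brownian motions. The running cost is $|x|_Q^2+|u|_R^2$, with $Q\ge0$ and $R>0$. A policy is a gain $K$ in the law $u=-Kx$. Define

$$\mathcal L_KX=\dot X+(A-BK)^TX+X(A-BK)+\sum_j(C_j-F_jK)^TX(C_j-F_jK).$$

In the *finite-horizon problem*, all coefficients are continuous functions on $[0,T]$, and there is a terminal weight $Q_T>0$. Every continuous policy is *admissible*.

In the *stationary problem*, all matrices are constant and the steady-state expected cost is minimized. A policy is *admissible* if it is stabilizing, that is, if $\mathcal L_K$ is Hurwitz on constant matrices. The model of [1] has $q=1$ and $C_1=0$.

The cost matrix $P_K$ of an admissible policy solves

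$$\mathcal L_KP_K+Q+K^TRK=0,$$

with $P_K(T)=Q_T$ in the finite-horizon problem. With $R_X=R+\sum_jF_j^TXF_j$, policy iteration is

$$K_{k+1}=f(K_k),\qquad f(K)=R_{P_K}^{-1}\Big(B^TP_K+\sum_jF_j^TP_KC_j\Big). \tag{2}$$

In the finite-horizon problem, the Riccati equation has a solution $P^*=P_{K^*}>0$ with $f(K^*)=K^*$ [20, Ch. 6]. In the stationary problem we assume, as in [1] and [3], that an admissible $K^*$ with these properties exists. Throughout, $K_0$ is admissible, $P_k=P_{K_k}$, and $P_0\le\kappa P^*$.

The expected cost is $\operatorname{tr}(P_KDD^T)$ in the stationary problem. In the finite-horizon problem it is $|x(0)|^2_{P_K(0)}+\int_0^T\operatorname{tr}(P_KDD^T)dt$. Hence $P_K\le(1+\epsilon)P^*$ gives relative accuracy $\epsilon$ for every $D$. Since $P_K$ does not depend on $D$, we take $D=0$ from now on.

A *trajectory* on $[a,b]$ is an adapted, square-integrable solution $(x,u)$ of (1) with deterministic initial state. In the stationary problem we use $[a,b]=[0,\infty)$ and omit all terms at $b$. Put

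$$\bar C=\begin{bmatrix}Q^{1/2}\\0\\C_1\\ \vdots\\C_q\end{bmatrix},\qquad \bar F=\begin{bmatrix}0\\R^{1/2}\\F_1\\ \vdots\\F_q\end{bmatrix},\qquad X^{[c]}=\operatorname{diag}(cI_{n+m},X,\dots,X),$$

and define the quadratic form

$$H_c[X](x,u)=x^T\dot Xx+2x^TX(Ax+Bu)+|\bar Cx+\bar Fu|^2_{X^{[c]}}.$$

This form is linear in the pair $(c,X)$. Along any trajectory, Itô's formula gives

$$\mathcal E\Big[c\int_a^b(|x|_Q^2+|u|_R^2)\,dt+|x(b)|^2_{X(b)}\Big]=|x(a)|^2_{X(a)}+\mathcal E\int_a^bH_c[X]\,dt. \tag{3}$$

For an admissible $K$, write

$$P=P_K,\qquad K_+=f(K),\qquad M=(K-K_+)^TR_P(K-K_+).$$

Completing the square in $u$ yields

$$H_1[P]=|u+K_+x|^2_{R_P}-|x|_M^2,\qquad H_1[P^*]=|u+K^*x|^2_{R_{P^*}}. \tag{4}$$

In particular, $P^*\le P$. The following standard argument is stated so as to allow errors.

***Lemma 1:*** In the stationary problem, let $K$ be admissible and $0\le d<1$. Any $\hat K$ with

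$$(\hat K-K_+)^TR_P(\hat K-K_+)\le d^2(Q+\hat K^TR\hat K) \tag{5}$$

is admissible. In particular, $K_+$ is admissible.

*Proof:* By (4) and (5), $\mathcal L_{\hat K}P\le-M-(1-d^2)(Q+\hat K^TR\hat K)$. Suppose $\hat K$ is not stabilizing. The adjoint $\mathcal L_{\hat K}^*$ generates a semigroup that preserves the semidefinite cone. By the Perron–Frobenius theorem for cones, $\mathcal L^*_{\hat K}X=\beta X$ for some $\beta\ge0$ and some nonzero $X\ge0$.

Pairing the inequality with $X$ gives $\operatorname{tr}(MX)=\operatorname{tr}((Q+\hat K^TR\hat K)X)=0$. Together with (5), this gives $KX=K_+X=\hat KX$. Hence $\mathcal L_K^*X=\beta X$, which contradicts the stability of $K$. ∎

Set $P_+=P_{K_+}$ and $\Delta=P-P_+$. By (4), $\mathcal L_{K_+}\Delta=-M$. To a trajectory we attach two seminorms:

$$[x]^2=\mathcal E\Big[\int_a^b|x|_M^2\,dt+|x(b)|^2_{\Delta(b)}\Big],\qquad \zeta^2=\mathcal E\int_a^b|u+K_+x|^2_{R_P}\,dt.$$

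A trajectory starting at $\xi$ splits as $x=x^++x^0$, where $x^+$ is the closed-loop trajectory of $K_+$ from $\xi$. The remainder $x^0$ starts at zero and has the same $\zeta$ as $x$. By (3),

$$[x^+]^2=|\xi|^2_{\Delta(a)}. \tag{6}$$

Taking the whole remaining horizon in (6) shows that $\Delta\ge0$.

## III. Iteration Bounds

Progress is measured by

$$\ell(t)=\log\frac{\det P(t)}{\det P^*(t)},\qquad \nu(K)=\max_t\ell(t),\qquad \omega(K)=7n\,\nu(K).$$

We write $\ell_+,\nu_+,\omega_+$ for the same quantities at $K_+$. Note that $P\le e^{\nu}P^*$ and $\omega(K_0)\le7n^2\log\kappa$.

Let $\lambda_i(t)\in[0,1)$ be the eigenvalues of $P^{-1}\Delta$. The role of a Newton decrement is played by

$$\sigma(t)=\sum_{i=1}^n\sqrt{\lambda_i(t)}.$$

A large decrement implies progress, because

$$\ell-\ell_+=-\sum_i\log(1-\lambda_i)\ge\sum_i\lambda_i\ge\sigma^2/n. \tag{7}$$

The next three lemmas show that a small decrement implies near-optimality.

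***Lemma 2:*** Let $S>0$, $G\ge0$ and $W=W^T$ satisfy $SW+WS\ge G$. Then $G\le2(\operatorname{tr}S)W$.

*Proof:* We have $W\ge\int_0^\infty e^{-St}Ge^{-St}dt$. By linearity, it suffices to treat $G=gg^T$ with $W$ equal to this integral. Restrict all matrices to the smallest $S$-invariant subspace containing $g$, which does not increase $\operatorname{tr}S$. On that subspace $W>0$, and

$$g^TW^{-1}g=\operatorname{tr}\big(W^{-1}(SW+WS)\big)=2\operatorname{tr}S.$$

Hence $gg^T\le2(\operatorname{tr}S)W$. ∎

***Lemma 3:*** If $\sigma\le s$ on $[a,b]$, then every trajectory with $x(a)=0$ satisfies $[x]^2\le6s^2\zeta^2$.

*Proof:* The statement is invariant under $C^1$ linear changes of state coordinates. Taking $P(t)^{1/2}x$ as the new state, we may assume $P\equiv I$. Put $A_+=A-BK_+$, $N=\bar C-\bar FK_+$ and $\mathcal L=\mathcal L_{K_+}$. Then (2) and (4) read

$$B=-N^T\bar F,\qquad A_+^T+A_++N^TN=-M. \tag{8}$$

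Also $\mathcal LX=\dot X+A_+^TX+XA_++N^TX^{[0]}N$, so that $\mathcal LI\le-M\le0$.

Fix $\delta>0$, and define

$$S=(\Delta+\delta I)^{1/2},\qquad \Xi=S^{[0]}N-NS,\qquad s_\delta=s+n\sqrt\delta.$$

Then $S$ is $C^1$, $\operatorname{tr}S\le s_\delta$, and $\mathcal L(S^2)\le-M$. Expanding $\Xi^T\Xi$ and using (8) gives the product rule

$$\mathcal L(S^2)=S(\mathcal LS)+(\mathcal LS)S+\Xi^T\Xi+SMS.$$

Thus $W=-\mathcal LS$ satisfies $SW+WS\ge M+\Xi^T\Xi$. By Lemma 2,

$$W\ge\frac{M+\Xi^T\Xi}{2s_\delta}.$$

Let $y=\bar F(u+K_+x)$, so that $|y|^2=|u+K_+x|^2_{R_P}$. By the first identity in (8),

$$H_0[S]=-x^TWx+2y^T\Xi x+y^TS^{[0]}y.$$

Now $2y^T\Xi x\le|\Xi x|^2/(2s_\delta)+2s_\delta|y|^2$ and $S^{[0]}\le s_\delta I$. Therefore

$$2s_\delta H_0[S]\le-|x|_M^2+6s_\delta^2\,|u+K_+x|^2_{R_P}. \tag{9}$$

Integrate (9) using (3), note that $\Delta\le S^2\le2s_\delta S$, and let $\delta\to0$. ∎

***Lemma 4:*** Suppose $\sigma\le s$ on $[a,b]$, with $s^2<1/7$. Let $\tilde P$ be the optimal cost matrix on $[a,b]$ for the terminal weight $P_+(b)$. In the stationary problem, let $\tilde P=P^*$. Then, at time $a$,

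$$\tilde P\ge P-\frac{\Delta}{1-6s^2}, \tag{10}$$

$$\log\frac{\det P_+}{\det\tilde P}\le\beta(\ell-\ell_+),\qquad \beta=\frac{6s^2}{1-7s^2}. \tag{11}$$

*Proof:* Let $x$ be the optimal trajectory from $\xi$ for the problem defining $\tilde P$. By (3) and (4),

$$|\xi|^2_{\tilde P}=|\xi|_P^2+\zeta^2-[x]^2.$$

By (6), Lemma 3 and the Cauchy–Schwarz inequality,

$$[x]^2\le\big(|\xi|_\Delta+\sqrt6\,s\,\zeta\big)^2\le\frac{|\xi|_\Delta^2}{1-6s^2}+\zeta^2.$$

This proves (10). Since $\lambda_i\le s^2$, it follows that

$$\log\frac{\det P_+}{\det\tilde P}\le\sum_i\log\Big(1+\frac{6s^2\lambda_i}{1-6s^2-\lambda_i}\Big)\le\beta\sum_i\lambda_i.$$

Now apply (7). ∎

*Remark 1:* Over the whole horizon, $\tilde P=P^*$. Then (10) is a stopping test that uses only two successive cost matrices, and no knowledge of $A$.

***Corollary 1:*** In both problems and for arbitrary noise, $\omega<1$ implies $\omega_+\le\omega^2$. Consequently, if $\omega(K_k)\le1/2$, then $P_{k+L_\epsilon}\le(1+\epsilon)P^*$.

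*Proof:* By (7), $\sigma^2\le n\nu$ at all times. Apply (11) with $s^2=n\nu<1/7$ over the whole remaining horizon. This gives

$$\ell_+\le\frac{\beta}{1+\beta}\,\nu=\frac{6s^2}{1-s^2}\,\nu\le7n\nu^2.$$

Starting from $\omega\le1/2$, after $L_\epsilon$ steps we have $\omega\le\epsilon$. Hence $e^\nu\le e^{\epsilon/7}\le1+\epsilon$. ∎

On a finite horizon, the decrement may be large at some times and small at others. We need to carry progress backward through the intervals where it is small. The following structure allows this.

***Assumption 1:*** The input splits into blocks $u_1,\dots,u_q$, with $B=[B_1,\dots,B_q]$ and $R=\operatorname{diag}(R_1,\dots,R_q)$. For each $j$, $C_j=0$ and $F_ju=g_j(t)B_ju_j$, where $g_j$ is scalar.

There is no restriction on the size of $g_j$. Assumption 1 covers independent noise on each actuator with diagonal $R$. With $q=1$, it covers $F_1=gB$ and any $R$, as in the numerical example of [1]. It also covers purely additive noise.

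***Lemma 5:*** Under Assumption 1, let $X\ge Y>0$ be two solutions of the Riccati differential equation on an interval. Then $\log\det X-\log\det Y$ is nondecreasing in $t$.

*Proof:* The equation is $-\dot X=A^TX+XA+Q-XBR_X^{-1}B^TX$. With $G_j=R_j^{-1/2}B_j^TXB_jR_j^{-1/2}$, it gives

$$-\frac{d}{dt}\log\det X=2\operatorname{tr}A+\operatorname{tr}(QX^{-1})-\sum_j\operatorname{tr}\big(G_j(I+g_j^2G_j)^{-1}\big).$$

The function $\lambda/(1+g_j^2\lambda)$ increases on $[0,\infty)$, and the eigenvalues of $G_j$ increase with $X$. So the right side is nonincreasing in $X$. ∎

***Theorem 1:*** Consider either the stationary problem with arbitrary noise, or the finite-horizon problem under Assumption 1. Every admissible policy satisfies

$$\omega_+\le\begin{cases}\omega-1/4,&\omega\ge1/2,\\ \omega^2,&\omega\le1/2.\end{cases} \tag{12}$$

Hence $P_k\le(1+\epsilon)P^*$ for all $k\ge\lceil28n^2\log\kappa\rceil+L_\epsilon$.

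*Proof:* The second line of (12) is Corollary 1. Suppose $\omega\ge1/2$, and take $s^2=1/14$. Then $\nu\ge s^2/n$ and $\beta<1$. Fix a time $a$. We show that

$$\ell_+(a)\le\nu-\frac{s^2}{2n}. \tag{13}$$

If $\sigma(a)\ge s$, this follows from (7).

Suppose $\sigma(a)<s$. In the finite-horizon problem, let $b$ be the first time after $a$ at which $\sigma=s$, or let $b=T$ if there is none. In the first case, (7) gives $\ell_+(b)\le\nu-s^2/n$. In the second case the same inequality holds because $\ell_+(T)=0$.

The matrix $\tilde P$ of Lemma 4 satisfies $\tilde P\ge P^*$ on $[a,b]$, since $P_+(b)\ge P^*(b)$. By Lemma 5,

$$\log\frac{\det\tilde P(a)}{\det P^*(a)}\le\ell_+(b)\le\nu-\frac{s^2}{n}.$$

In the stationary problem the left side is zero, so the same upper bound holds. Adding (11) gives

$$\ell_+(a)\le\nu-\frac{s^2}{n}+\beta\big(\nu-\ell_+(a)\big).$$

This implies (13), because $\beta<1$.

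Maximizing (13) over $a$ gives $\omega_+\le\omega-1/4$. Since $\omega(K_0)\le7n^2\log\kappa$, we reach $\omega\le1/2$ within $\lceil28n^2\log\kappa\rceil$ steps. Corollary 1 completes the proof. ∎

We now drop Assumption 1. Lemma 5 is no longer available, so we estimate the residual $M$ along the optimal trajectories instead.

***Lemma 6:*** In the finite-horizon problem with arbitrary noise, put $E=P-P^*$ and $\Lambda=(2e)^{2n}e^{2\nu}$. The optimal trajectory $x^*$ from $x^*(a)=\xi$ satisfies

$$\mathcal E\int_a^T|x^*|_M^2\,dt\le\Lambda\,|\xi|^2_{E(a)}. \tag{14}$$

*Proof:* We first bound a family of linear images of $x^*$, and then recover $x^*$ from them.

*Step 1:* For $\tau\ge1$, define

$$X=P^*+\tau E,\qquad J=X^{-1}P^*,\qquad Y=P^*X^{-1}P^*.$$

By (4), $H_1[X]=\tau H_1[P]-(\tau-1)H_1[P^*]\le\tau H_1[P]$. Hence

$$H_1[X](y,-K_+y)\le-\tau|y|_M^2\quad\text{for all }y. \tag{15}$$

Fix $t$ and $x$, and let $y=Jx$, $p=(x,-K^*x)$ and $p'=(y,-K_+y)$. Write $H_1[P^*](p,p')$ for the symmetric bilinear form of $H_1[P^*]$. We claim that

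$$H_1[Y](p)\ge2H_1[P^*](p,p')-H_1[X](p'). \tag{16}$$

The time derivatives on the two sides agree, because $\dot Y=\dot P^*J+J^T\dot P^*-J^T\dot XJ$. The drift terms agree, because $Yx=P^*y$ and $P^*x=Xy$. For the remaining terms, put $\alpha=[\bar C,\bar F]p$ and $\alpha'=[\bar C,\bar F]p'$. Maximizing over $\alpha'$ shows that

$$2\alpha^T(P^*)^{[1]}\alpha'-|\alpha'|^2_{X^{[1]}}\le|\alpha|^2_{Y^{[1]}}.$$

This proves (16).

By (4), $p$ lies in the kernel of $H_1[P^*]$. So (15) and (16) give $H_0[P^*-Y](p)\le-\tau|Jx|_M^2$. We also have $Y(T)=P^*(T)$ and $Y\ge2P^*-X=P^*-\tau E$. Applying (3), we obtain

$$\mathcal E\int_a^T|Jx^*|_M^2\,dt\le|\xi|^2_{E(a)}. \tag{17}$$

*Step 2:* Let $s_i=i/n$ for $i=1,\dots,n$, and put $U=(P^*)^{-1}E$. The choice $\tau=1/s_i$ in Step 1 gives $J_i=s_i(s_iI+U)^{-1}$. At each time, expand in partial fractions:

$$\frac{\det(zI-U)}{\prod_i(z+s_i)}=1-\sum_i\frac{c_is_i}{z+s_i}.$$

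The eigenvalues of $U$ are nonnegative, and $\det(I+U)\le e^\nu$. Therefore

$$|c_i|=\frac{\det(s_iI+U)}{s_i\prod_{j\ne i}|s_j-s_i|}\le\bar c_i:=\frac{e^\nu n^n}{i!\,(n-i)!},\qquad \sum_i\bar c_i\le e^\nu\frac{(2n)^n}{n!}\le\sqrt\Lambda.$$

By the Cayley–Hamilton theorem, $I=\sum_ic_i(t)J_i(t)$. Hence $|x^*|_M\le\sum_i\bar c_i|J_ix^*|_M$ pointwise. Minkowski's inequality and (17) give (14). ∎

***Theorem 2:*** In the finite-horizon problem with arbitrary noise,

$$P_{k+1}-P^*\le\big(1-(2e\kappa)^{-2n}\big)(P_k-P^*)\quad\text{for all }k\ge0.$$

Hence $P_k\le(1+\epsilon)P^*$ for all $k\ge\lceil(2e\kappa)^{2n}\log(14n^2\kappa)\rceil+L_\epsilon$.

*Proof:* Let $K=K_k$, and start $x^+$ and $x^*$ from $\xi$ at time $a$. Apply the polarized form of (3) to this pair on $[a,T]$ with $c=1$, first with $X=P$ and then with $X=P^*$. The two left sides coincide, since $P(T)=P^*(T)$. By (4), the integrands on the right are $-(x^+)^TMx^*$ and $0$. Using (6) and Lemma 6, we get

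$$|\xi|_{E(a)}^2=\mathcal E\int_a^T(x^+)^TMx^*\,dt\le|\xi|_{\Delta(a)}\,\sqrt\Lambda\,|\xi|_{E(a)}.$$

Thus $\Delta\ge E/\Lambda$. Since $P_k\le P_0\le\kappa P^*$, we have $\Lambda\le(2e\kappa)^{2n}$, which proves the contraction. It follows that

$$\omega(K_k)\le7n^2\kappa\exp\big(-k(2e\kappa)^{-2n}\big).$$

Apply Corollary 1 once the right side is at most $1/2$. ∎

A small change to the iteration replaces $\Lambda$ by its logarithm. Let $f_\mu$ denote the map (2) when policies are evaluated with the state weight $Q+\mu M_0$, where $M_0$ is defined below.

---

**Algorithm** Policy iteration with a fading weight

1. Compute $K_1=f(K_0)$ and $M_0=(K_0-K_1)^TR_{P_0}(K_0-K_1)$.
2. Let $N_1=\lceil84n^3\log(10\kappa)\rceil$. For $k=1,\dots,N_1$, set $\mu_k=e^{-k/(28n^2)}$ and $K_{k+1}=f_{\mu_k}(K_k)$.
3. For $k>N_1$, set $K_{k+1}=f(K_k)$.

---

Each step uses one policy evaluation. As in (2), the matrix $A$ enters only through the evaluations.

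***Theorem 3:*** In the finite-horizon problem with arbitrary noise, the algorithm gives $P_{K_k}\le(1+\epsilon)P^*$ for all $k\ge N_1+1+L_\epsilon$.

*Proof:* Let $P^*_\mu$ and $\omega_\mu$ refer to the problem with state weight $Q+\mu M_0$. By (4), $K_1$ is optimal for $\mu_0=1$. Hence $\omega_{\mu_0}(K_1)=0$.

When $\mu_{k-1}$ is lowered to $\mu_k$, the cost matrix of any fixed policy does not increase. Also $P^*_{\mu_{k-1}}\le e^{1/(28n^2)}P^*_{\mu_k}$, because the cost of every trajectory obeys this inequality. Therefore $\omega_{\mu_k}\le\omega_{\mu_{k-1}}+1/4$.

If $\omega_{\mu_{k-1}}(K_k)\le1/4$, then $\omega_{\mu_k}(K_k)\le1/2$, and Corollary 1 gives $\omega_{\mu_k}(K_{k+1})\le1/4$. By induction, this holds for $k=N_1$.

Let $\mu=\mu_{N_1}\le(10\kappa)^{-3n}$. Use $K^*$ as a trial policy in the weighted problem, and apply Lemma 6 to $K_0$. This gives

$$P^*_\mu\le\big(1+\mu\kappa(2e\kappa)^{2n}\big)P^*\le\Big(1+\frac1{28n^2}\Big)P^*,$$

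where we used $28n^2(2e)^{2n}\le10^{3n}$. So removing the extra weight raises $\omega$ by at most $1/4$. Thus $\omega(K_{N_1+1})\le1/2$, and Corollary 1 applies. ∎

In a learning scheme, $f(K)$ is only estimated. The last theorem is a quantitative counterpart of [1, Lemma 6]. The error is measured relative to the running cost, and the tolerance depends only on $n$.

***Theorem 4:*** Consider either setting of Theorem 1, and let $\hat K_0=K_0$. Suppose each policy $\hat K_{k+1}$ satisfies (5) with $K=\hat K_k$ and $d\le1/(120n^2)$. In the finite-horizon problem, suppose also that it is continuous. Then all $\hat K_k$ are admissible, and

$$P_{\hat K_k}\le\exp(2^{-j}+5nd)\,P^*\quad\text{for }k=\lceil56n^2\log\kappa\rceil+j,\ j\ge0.$$

*Proof:* Admissibility follows from Lemma 1. Consider one step from $K$ to $\hat K$. Let $\|x\|^2$ denote the total cost of a trajectory over the remaining horizon, including any terminal cost. This defines a seminorm.

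Split a closed-loop trajectory of $\hat K$ as $x=x^++x^0$. By (3) and (4), $\|x^0\|^2\le\zeta^2$. By (5), $\zeta\le d\|x\|$. So $\|x\|\le\|x^+\|+d\|x\|$, which means

$$P_{\hat K}\le(1-d)^{-2}P_+.$$

Hence $\omega(\hat K)\le\omega_++\eta$, where $\eta=15n^2d\le1/8$.

By (12), $\omega$ falls by at least $1/8$ per step while it exceeds $1/2$. This phase lasts at most $\lceil56n^2\log\kappa\rceil$ steps. Afterward $\omega$ stays at most $1/2$, and

$$\omega(\hat K_{k+1})\le\omega(\hat K_k)/2+\eta.$$

Thus $\omega\le2^{-j-1}+2\eta$ after $j$ further steps. Dividing by $7n$ gives $\nu\le2^{-j}+5nd$. ∎

## IV. An Example

We show that neither $n$ nor $\log\kappa$ can be removed from Theorem 1. Take the stationary problem without multiplicative noise, with $Q=0$, $R=1$ and $B=(1,\dots,1)^T$. For $\kappa\ge2$, choose distinct numbers $m_1,\dots,m_n\in[\kappa,2\kappa]$, and define

$$A^*_{ij}=-\frac{(m_i+1)(m_j-1)}{2(m_im_j-1)},\qquad A=A^*+BB^T,\qquad (K_0)_j=\frac{m_j+1}{2}.$$

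Then

$$(A-BK_0)_{ij}=-\frac{m_i(m_j^2-1)}{2(m_im_j-1)}.$$

The matrix with entries $1/(m_im_j-1)=\sum_{l\ge1}(m_im_j)^{-l}$ is positive definite. Both $-A^*$ and $-(A-BK_0)$ arise from it by positive diagonal scalings on the left and right. So $A^*$ and $A-BK_0$ are Hurwitz. Direct substitution gives

$$A=-(A^*)^T,\qquad K^*=B^T,\qquad P^*=I,\qquad P_0=\operatorname{diag}\Big(\frac{(m_i+1)^2}{4m_i}\Big)\le\kappa I.$$

Let $x=-A^{-1}B$, and put

$$\gamma_k=1+K_kx=\frac{\det(A-BK_k)}{\det A}.$$

The formulas above give $|\gamma_0|=\prod_im_i\ge\kappa^n$.

The pair $(x,1)$ is an equilibrium, so $H_c[X](x,1)=c$ for every constant $X$. By (4),

$$\gamma_{k+1}^2-(\gamma_{k+1}-\gamma_k)^2=1.$$

Thus $\gamma_{k+1}=(\gamma_k+1/\gamma_k)/2$, and $|\gamma_{k+1}|\ge2^{-k-1}\kappa^n$.

Now suppose $P_k\le(1+\epsilon)P^*$ with $\epsilon\le1/(14n^2)$. Then $\sigma^2\le1/14$ by (7). Evaluating (9) at the equilibrium and letting $\delta\to0$ gives

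$$\gamma_{k+1}^2-1\le\tfrac{6}{14}\,\gamma_{k+1}^2,$$

so $|\gamma_{k+1}|<2$. Therefore $k\ge n\log_2\kappa-2$.

## V. Conclusion

The number of iterations of linear-quadratic policy iteration can be bounded using only the state dimension, the initial cost ratio and the accuracy. This holds for stationary and finite-horizon problems with arbitrary multiplicative noise. The bound is polynomial in $n$ and $\log\kappa$ for stationary problems and under Assumption 1. For all other finite-horizon problems, a fading state weight gives a polynomial bound as well.

Two questions remain open. We have not proved a polynomial bound for the unmodified iteration on a finite horizon with arbitrary noise. There is also a factor of order $n$ between Theorem 1 and the example of Section IV.
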